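# The Exactness of Broyden's Quasi-Newton Family on Symmetric Linear Systems: A Proof by Rank Reduction

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The stationary point of a quadratic function of $n$ variables is found by solving

$$f(x)\equiv Ax-b=0, \tag{1.1}$$

where $A$ is symmetric. We suppose that $A$ is nonsingular and write $x^*=A^{-1}b$. A quasi-Newton method carries an estimate $x_i$ of $x^*$ and an estimate $H_i$ of $A^{-1}$, and it is called *exact* if it arrives at $x^*$ after finitely many steps.

The main theorem of Broyden [2, Theorem 7] is that a one-parameter family of such methods, his Algorithm 2, is exact whatever values the parameter takes. The line searches must be exact, and it is understood that the iteration does not break down. A companion result [2, Theorem 8] excludes breakdown when the function is convex, $H_1$ is positive definite and the parameters are nonnegative.

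Broyden's proof depends on a chain of preliminary theorems. The shortest earlier proof known to us is the textbook one, which originates with Fletcher and Powell [4] and is given for the whole family in [3, Section 3.4]. It shows by a simultaneous induction that the steps are mutually conjugate and that each $H_i$ satisfies all the earlier secant equations, proving along the way that each gradient is orthogonal to all the earlier steps. It then shows that the steps are linearly independent, and uses them as a basis to identify the final matrix and the final point. A second route, followed recently by Bourhis et al. [1], identifies the iterates with those of the conjugate gradient method and appeals to the theory of that method.

The proof given here needs none of these intermediate results. It consists in showing that each step lowers the rank of the $n\times(n+1)$ matrix

$$[\,H_i-A^{-1},\ x_i-x^*\,]. \tag{1.2}$$

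Only one step is ever examined, and no relation with earlier steps is carried along. We assume neither that $A$ is definite nor that $H_1$ is symmetric or nonsingular.

Dimension counts have a long history in this subject, and we claim no credit for the general idea. The symmetric rank-one update is an instance of Wedderburn's rank reduction [9], applied to $H_i-A^{-1}$. O'Leary [7] explains the termination of Broyden's nonsymmetric method by placing the residuals in shrinking subspaces. Ji [5, Proposition 2.1] shows that a Broyden update enlarges the kernel of $H_i^{-1}-A$ if the step is chosen conjugate to that kernel. To our recollection Powell [8] also counts dimensions, using unit eigenvectors of $H_iA$, although we have not been able to check his text. What we have not met elsewhere is the use of the last column in (1.2). Once it is adjoined, the column spaces are nested with no condition on the step length.

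Section 2 defines the algorithms, and Section 3 proves the main theorem. Section 4 proves the companion result, so that nothing is assumed from [2].

**2. Quasi-Newton Methods.** All quantities are real and the arithmetic is exact. Let $f$ be the gradient of a function $F$, and write $f_i=f(x_i)$. The methods of [2] have the form

$$p_i=-H_if_i,\qquad s_i=t_ip_i,\qquad x_{i+1}=x_i+s_i,\qquad y_i=f_{i+1}-f_i, \tag{2.1}$$

$$H_{i+1}=H_i-H_iy_iz_i^T+s_iq_i^T. \tag{2.2}$$

Put $a_i=y_i^TH_iy_i$ and $c_i=s_i^Ty_i$. We retain Broyden's numbering of the two particular algorithms.

*Algorithm 1.* The scalar $t_i$ is arbitrary, and

$$q_i^T=z_i^T=(y_i^TH_i-s_i^T)/(a_i-c_i).$$

*Algorithm 2.* The scalar $t_i$ is chosen so that

$$p_i^Tf_{i+1}=0, \tag{2.3}$$

and, with $\beta_i$ arbitrary,

$$z_i^T=\frac{1-\beta_ic_i}{a_i}\,y_i^TH_i+\beta_is_i^T,\qquad q_i^T=\frac{1+\beta_ia_i}{c_i}\,s_i^T-\beta_iy_i^TH_i. \tag{2.4}$$

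Eq. (2.4) is Eq. (6.2) of [2] written in terms of $s_i$. Eq. (2.3) holds in particular when $t_i$ minimises $F$ along the line of search.

A step is *defined* if the required $t_i$ exists and the denominators are nonzero. An algorithm *breaks down* if its next step is undefined at a point where $f_i\neq0$.

Apart from (2.3) and $c_i\ne0$, the main proof uses just one property of Algorithm 2. Substituting (2.4) in (2.2) gives

$$\begin{aligned} y_i^TH_{i+1}&=y_i^TH_i-\bigl[(1-\beta_ic_i)\,y_i^TH_i+\beta_ia_is_i^T\bigr]+\bigl[(1+\beta_ia_i)\,s_i^T-\beta_ic_i\,y_i^TH_i\bigr]\\ &=s_i^T. \end{aligned}\tag{2.5}$$

When $H_{i+1}$ is symmetric this is the usual secant equation.

**3. Linear Systems with Symmetric Matrices.** Let $W_i$ denote the column space of the matrix (1.2), and let $d=\dim W_1$, so that $d\le n$.

THEOREM 1. *Let Algorithm 2 be applied to (1.1), with $A$ symmetric and nonsingular and with $x_1$, $H_1$ and the $\beta_i$ arbitrary. Then it can take at most $d$ steps, and if it takes $d$ steps,*

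$$x_{d+1}=x^*,\qquad H_{d+1}=A^{-1}.$$

*Hence, unless it breaks down, it reaches $x^*$ in at most $n$ steps.*

*Proof.* Since $A^{-1}f_i=x_i-x^*$ and $A^{-1}y_i=s_i$, the two vectors

$$s_i=-t_i\bigl[(H_i-A^{-1})f_i+(x_i-x^*)\bigr],\qquad H_iy_i=(H_i-A^{-1})y_i+s_i$$

belong to $W_i$. By (2.1) and (2.2), a step alters each column of (1.2) by a combination of these two vectors. Thus

$$W_{i+1}\subseteq W_i. \tag{3.1}$$

As $A$ is symmetric, $y_i^TA^{-1}=s_i^T$, and so (2.5) and (2.3) give

$$y_i^T(H_{i+1}-A^{-1})=0,\qquad y_i^T(x_{i+1}-x^*)=s_i^Tf_{i+1}=0. \tag{3.2}$$

Hence $y_i$ is orthogonal to $W_{i+1}$. It is not orthogonal to $W_i$, because $y_i^Ts_i=c_i\neq0$. Each step therefore lowers the dimension. There can be at most $d$ steps, and after $d$ steps the matrix (1.2) is null, which proves the theorem.

The proviso about breakdown is implicit in [2] and cannot be removed. If $A=\operatorname{diag}(1,-1)$, $b=0$, $H_1=I$ and $x_1=(1,1)^T$, then $p_1^Tf_2=-2$ for every $t_1$, so no first step exists.

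The relations that the classical proofs establish on the way to Theorem 1 now follow from its proof.

COROLLARY 1. *Under the hypotheses of Theorem 1, for $j<i$ and whenever the quantities concerned are defined,*

$$y_j^TH_i=s_j^T,\qquad s_j^Tf_i=0,\qquad s_j^TAs_i=0.$$

*Proof.* The vector $y_j=As_j$ is orthogonal to $W_{j+1}$, and hence to $W_i$. The latter contains the columns of $H_i-A^{-1}$ and the vectors $A^{-1}f_i$ and $s_i$.

This also shows how the two proofs are related. The classical induction builds, vector by vector, an independent set $y_1,\dots,y_{i-1}$ in the orthogonal complement of $W_i$. Working with $W_i$ itself makes it unnecessary to keep track of these vectors.

COROLLARY 2. *Let $A$ be symmetric and nonsingular, and let steps of Algorithm 2 be interspersed with any other steps of the form (2.1), (2.2), having arbitrary $t_i$, $z_i$ and $q_i$. Then at most $d$ steps of Algorithm 2 can occur. Once $d$ have occurred, the current point is $x^*$ and the current matrix is $A^{-1}$.*

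*Proof.* The proof of (3.1) placed no restriction on $t_i$, $z_i$ or $q_i$, so the other steps cannot raise the dimension.

The choice $z_i=q_i=0$ amounts to skipping an update. Termination with skipped updates was established by Powell [8] and by Kolda, O'Leary and Nazareth [6].

The last column of (1.2) is essential to the argument. Take $A=I$, $b=0$, $H_1=\operatorname{diag}(1,2)$, $x_1=(1,1)^T$ and $\beta_1=0$. Then

$$H_1-A^{-1}=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad H_2-A^{-1}=\frac1{45}\begin{bmatrix}4&-2\\-2&1\end{bmatrix}.$$

These matrices have equal rank, and their column spaces are not nested. On the other hand $x_2=\frac15(2,-1)^T$, so the rank of (1.2) falls from two to one.

For Algorithm 1 the extra column is not needed. We record the known argument [9], which gives Theorem 6 of [2].

THEOREM 2. *Let Algorithm 1 be applied to (1.1), with $A$ symmetric and nonsingular, and let $r=\operatorname{rank}(H_1-A^{-1})$. Then at most $r$ steps are defined. If $r$ steps are taken, then $H_{r+1}=A^{-1}$ and $x_{r+1}+p_{r+1}=x^*$.*

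*Proof.* With $E_i=H_i-A^{-1}$ the update reads

$$E_{i+1}=E_i-E_iy_iy_i^TE_i/(y_i^TE_iy_i).$$

The columns of $E_{i+1}$ lie in the column space of $E_i$. They are orthogonal to $y_i$, whereas $E_iy_i$ is not. The rank therefore falls at each step, and after $r$ steps $E_{r+1}=0$. Then $p_{r+1}=-A^{-1}f_{r+1}=x^*-x_{r+1}$.

**4. Stability and Function Minimisation.** It remains to rule out breakdown in the case of most practical interest. Here $F$ need not be quadratic. As in [2] and [4], the argument rests on Cauchy's inequality.

THEOREM 3. *Let Algorithm 2 be applied to a differentiable convex function $F$. Suppose that $H_1$ is symmetric and positive definite, that every $\beta_i\ge0$, and that $t_i$ minimises $F$ along the line of search, the minimum being assumed to exist. Then, so long as $f_i\neq0$, the step is defined and $H_{i+1}$ is symmetric and positive definite.*

*Proof.* Suppose that $H_i$ is symmetric and positive definite and that $f_i\ne0$. Then $p_i^Tf_i<0$, so $t_i>0$ by convexity, and (2.3) gives $c_i=-t_ip_i^Tf_i>0$. Hence $y_i\ne0$ and $a_i>0$, and the step is defined. Omitting the subscript $i$, we have from (2.2) and (2.4)

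$$H_{i+1}=H-\frac{1-\beta c}{a}\,Hyy^TH-\beta\,(Hys^T+sy^TH)+\frac{1+\beta a}{c}\,ss^T, \tag{4.1}$$

which is symmetric.

Since $s^Ty\ne0$, any nonzero vector $v$ can be written as $\lambda y+u$ with $s^Tu=0$. Using first (2.5) and then (4.1),

$$v^TH_{i+1}v=\lambda^2c+u^TH_{i+1}u=\lambda^2c+\Bigl[u^THu-\frac{(y^THu)^2}{y^THy}\Bigr]+\frac{\beta c}{a}(y^THu)^2.$$

All three terms on the right are nonnegative. If $u=0$, the first is positive. If $u\ne0$, then $u$ is not a multiple of $y$, because $s^Tu=0\ne s^Ty$, and so the second is positive by Cauchy's inequality. The theorem follows by induction.

COROLLARY. *If $A$ and $H_1$ are symmetric and positive definite and every $\beta_i\ge0$, then Algorithm 2 minimises $\frac12x^TAx-b^Tx$ without breakdown in at most $d$ steps, where*

$$d\le\min\{\,n,\ 1+\operatorname{rank}(H_1-A^{-1})\,\}.$$

*Proof.* When $p_i\neq0$, Eq. (2.3) determines the minimum along the line of search. By Theorem 3 a further step is therefore defined whenever $x_i\ne x^*$, and by Theorem 1 there are at most $d$ steps. The bound on $d$ is clear from (1.2).

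---

1. J. BOURHIS, O. CORDELIER, J.-P. DUSSAULT, O. MOUHTAL & D. ORBAN, "Quasi-Newton and Krylov methods for the solution of nonconvex trust-region subproblems," arXiv:2605.23761, 2026.
2. C. G. BROYDEN, "Quasi-Newton methods and their application to function minimisation," *Math. Comp.*, v. 21, 1967, pp. 368–381.
3. R. FLETCHER, *Practical Methods of Optimization*, 2nd ed., Wiley, Chichester, 1987.
4. R. FLETCHER & M. J. D. POWELL, "A rapidly convergent descent method for minimization," *Comput. J.*, v. 6, 1963, pp. 163–168.
5. Z.-Y. JI, "Improving quasi-Newton methods via image and projection operators," arXiv:2508.10211, 2025.
6. T. G. KOLDA, D. P. O'LEARY & L. NAZARETH, "BFGS with update skipping and varying memory," *SIAM J. Optim.*, v. 8, 1998, pp. 1060–1083.
7. D. P. O'LEARY, "Why Broyden's nonsymmetric method terminates on linear equations," *SIAM J. Optim.*, v. 5, 1995, pp. 231–235.
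8. M. J. D. POWELL, "Quadratic termination properties of minimization algorithms, I and II," *J. Inst. Math. Appl.*, v. 10, 1972, pp. 333–342 and 343–357.
9. J. H. M. WEDDERBURN, *Lectures on Matrices*, Amer. Math. Soc. Colloq. Publ., Vol. 17, New York, 1934.
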